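# The weight distribution of a code does not determine its statistical distance as an RNG conditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the weight distribution of a linear code reveals about the total variation distance from uniform of i.i.d. biased bits conditioned by its generator matrix. For every fixed bias in $(0,1)$ we construct pairs of binary codes with identical weight distributions, and rate tending to the entropy of the source, for which one distance tends to $0$ and the other to $1$. For biases sufficiently close to $1$ we obtain asymptotically good pairs with this behaviour on a whole interval of biases. The minimum distance locates the noise threshold of a $k$-dimensional code within a factor $k+1$; using codes of exponential length, we show that the full weight distribution can still leave a factor of order $k$ undetermined. This last construction extends to complete weight enumerators over every finite field.

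## 1. Introduction

Our aim is to find out how differently two generator matrices can perform as conditioners of a random number generator (RNG) when their codes have exactly the same weight distribution. Performance is measured by the total variation distance (TVD) of the output from uniform.

This distance has been bounded through the minimum distance by Lacharme [2], for binomial weight distributions by Zhou and Bruck [3], and for arbitrary weight distributions and complete weight enumerators by Tomasi, Meneghetti and Sala [1]. Related bounds appear under the name of code smoothing [5, 6]. The weight distribution determines the min-entropy of the output [4] and also its collision entropy, and the conclusions of [1] suggest that it determines the output distribution itself. That is true if one also knows which message has which weight. Inequivalent codes with equal weight distributions are classical [9], but we know of no study of how much this missing information matters for conditioning.

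The question can also be read as asking whether the eigenvalues of a random walk on $\mathbb F_2^k$ determine its mixing time. They do for Ramanujan graphs [8]. The closest negative result we know is that of Hermon and Kozma [7], who show that the mixing time of Cayley graphs is not a quasi-isometry invariant. Here we require the two spectra to be equal, multiplicities included.

Section 2 fixes notation. In Section 3 we show that, in the worst case, the weight distribution locates the noise threshold no better than the minimum distance does, up to a constant factor. Those codes are exponentially long and operate at biases tending to $1$, so we then turn to codes of constant rate. Section 4 separates the two distances, towards $0$ and $1$, at any prescribed bias. Section 5 separates them on an interval of biases, provided the bias exceeds an absolute constant very close to $1$. Section 6 treats non-binary codes. None of this affects the upper bounds of [1].

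## 2. Total variation distance and the weight function

Let $X\in\mathbb F_2^n$ have i.i.d. bits with $\mathbb P(X_i=1)=p=(1-\varepsilon)/2$, where $\varepsilon\in(0,1)$ is the bias. Complementing input bits only translates the output, so assuming $p<1/2$ loses nothing. Entropies are in bits, and $h$ is the binary entropy function. The letter $c$ denotes positive constants that may change from line to line and may depend on a fixed bias or field.

For a $k\times n$ generator matrix $G$, let $w_G(b)$ be the Hamming weight of $b^TG$. The Walsh spectrum of the output is [1]
$$\mathbb E\,(-1)^{b\cdot GX}=\varepsilon^{w_G(b)}.\tag{1}$$
We call two generator matrices *isospectral* if they have the same size and their codes have the same weight distribution.

Write $\Delta(Y)$ for the TVD of $Y$ from uniform, and $\Delta_G(\varepsilon)=\Delta(GX)$. We regard an output $Y$ as the linear functional $b\mapsto b\cdot Y$ on messages. Its restriction $Y|_V$ to a subspace $V$ is then the output of the corresponding subcode. Neither restricting nor adding an independent vector can increase $\Delta$. In particular, $\Delta_G$ is nondecreasing in $\varepsilon$, and appending columns to $G$ cannot increase it.

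Let $d$ be the minimum distance. Restricting to one word of weight $d$ gives the first inequality below, and the second is the minimum distance bound of [1, 2]:
$$\tfrac12\varepsilon^d\le\Delta_G(\varepsilon)\le\tfrac12(2^k-1)\varepsilon^d.\tag{2}$$
The *noise threshold* $\tau(G)=\inf\{t>0:\Delta_G(e^{-t})\le 1/4\}$ therefore satisfies
$$\ln 2\le d\,\tau(G)\le(k+1)\ln 2.\tag{3}$$
Replacing each input by the sum of $r$ raw bits multiplies $t$ by $r$. For a weak source, $\tau$ thus measures how many raw bits the conditioner consumes.

We shall use the following form of the leftover hash lemma [11], in which part of the hash is fixed in advance.

**Lemma 1.** *Let $Y\in\mathbb F_2^\kappa$ have mass function $\mu$, let $P$ be a subspace, and let $k,a$ be real numbers. If $V\supseteq P$ is a random subspace with $\mathbb P(b\in V)\le2^{k-\kappa}$ for every $b\notin P$, then*
$$\mathbb E_V\,\Delta(Y|_V)\le\Delta(Y|_P)+\mathbb P\big(\mu(Y)>2^{-k-a}\big)+2^{-a/2}.$$

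*Proof.* For a measure $\lambda$ put $\hat\lambda(b)=\sum_y\lambda(y)(-1)^{b\cdot y}$ and
$$\lambda_V(y)=\sum_{b\in V}\hat\lambda(b)(-1)^{b\cdot y}=|V|\,\lambda(y+V^\perp).$$
With norms taken under the uniform distribution, $\|\lambda_V\|_1$ is the mass of $\lambda$, and $2\Delta(Y|_V)=\|\mu_V-1\|_1$. Write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction of $\mu$ to the points of mass greater than $2^{-k-a}$. Then
$$\mu_V-1=(\mu_P-1)+(\mu'_V-\mu'_P)+(\mu''_V-\mu''_P).$$
The first two terms account for the first two terms of the bound. For the third, Parseval's identity gives
$$\mathbb E\|\mu''_V-\mu''_P\|_2^2=\mathbb E\sum_{b\in V\setminus P}\widehat{\mu''}(b)^2\le2^k\sum_y\mu''(y)^2\le2^{-a}.\qquad\square$$

The hypothesis holds when $V$ is uniform among the $k$-dimensional subspaces containing $P$.

## 3. The largest gap between thresholds

We specify matrices through their weight functions. By Walsh inversion, any $f:\mathbb F_2^l\to\mathbb R$ with $f(0)=0$ can be written as
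$$f(b)=\sum_{x\ne0}m(x)\,[b\cdot x\ne0],\qquad m(x)=-2^{1-l}\sum_bf(b)(-1)^{b\cdot x},$$
where $[\cdot]$ is $1$ if the statement holds and $0$ otherwise. If all $m(x)$ are nonnegative integers, then $f$ is the weight function of the matrix having $m(x)$ columns equal to $x$. The length of that matrix is twice the mean of $f$.

Two cases will be used. The function $2^{l-1}[b\ne0]$ has $m=1$ and gives the simplex code. By (1), a matrix with weight function $L\,[b\neq0]$ outputs $0$ with probability $\varepsilon^L$ and a uniform vector otherwise. Secondly, for any set $\Lambda\not\ni0$, the function
$$2^{l-1}\big(|\Lambda|\,[b\ne0]+[b\in\Lambda]\big)\tag{4}$$
is a weight function, because $m(x)=|\Lambda|-\sum_{b\in\Lambda}(-1)^{b\cdot x}\ge0$.

The construction starts from an arbitrary code and adds new message bits. In one matrix a simplex code acts on all message bits, and in the other only on the new ones. This changes the weights of few words. Each change is undone by shifting a long arithmetic progression of weights by one step, which removes a value at one end and creates one at the other.

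**Lemma 2.** *Let $S$ generate an $[N,K,D]$ code. Put $\beta=\lceil\log_2N\rceil$, let $r\ge1$, and set*
$$k=2K+\beta+r,\qquad M=2^{k-1},\qquad\eta=2^{-r}D(2^K-1).$$
*There are isospectral matrices $G,G'$ of dimension $k$, minimum distance $M(D+2^{-r})$ and length at most $2M(4N+1+\eta)$ such that, for all $\varepsilon$,*
$$\Delta_G(\varepsilon)\le\varepsilon^{MD},\qquad\varepsilon^{M\eta}\Delta_S(\varepsilon^M)\le\Delta_{G'}(\varepsilon)\le\Delta_S(\varepsilon^M)+\varepsilon^{MD}.$$

*Proof.* Write messages as $(u,s,i,j)\in\mathbb F_2^K\times\mathbb F_2^K\times\mathbb F_2^\beta\times\mathbb F_2^r$, and identify $i$ and $j$ with the integers they represent in binary. Define
$$\Lambda=\{(0,s,i):s\ne0,\ w_S(s)-D\le i<w_S(s)\},$$
so that $\eta=2^{-r}|\Lambda|$, and put
$$\begin{aligned}
w_0&=w_S(u)+i+2^{-r}j+\eta\,[(u,s,i)\ne0],\\
w&=w_0+D\,[(u,s,i,j)\ne0],\\
w'&=w_0+D\,[(s,i,j)\ne0]+2^{-r}[(u,s,i)\in\Lambda].
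\end{aligned}$$

Both $Mw$ and $Mw'$ are weight functions. The first three terms of $Mw_0$ come from repeating the columns of $S$ and unit vectors. In $Mw'$, the terms involving $\eta$ and $\Lambda$ together have the form (4) with $l=k-r$. All other terms are repeated simplex codes. Let $G$ and $G'$ be the resulting matrices.

The functions $w$ and $w'$ agree outside the pairwise disjoint sets
$$T_v=\{(v,0,0,0)\}\cup\{(0,v,i,j):(0,v,i)\in\Lambda\},\qquad v\in\mathbb F_2^K\setminus\{0\}.$$
On $T_v$ their values have the form $w_S(v)+\eta+2^{-r}t$ with $t$ an integer.

- For $w$, the message $(v,0,0,0)$ has $t=2^rD$, and the others have $t=0,\dots,2^rD-1$, once each.
- For $w'$, the message $(v,0,0,0)$ has $t=0$, and the others have $t=1,\dots,2^rD$, once each.

The weight distributions therefore coincide, and so do the lengths. The least value of $w$ at a nonzero message is $D+2^{-r}$, and its greatest value is at most $4N+1+\eta$. This gives the stated parameters.

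Keeping only the columns of $G$ that belong to the last term of $w$ shows that $\Delta_G(\varepsilon)\le\varepsilon^{MD}$. Keeping only the columns of $G'$ that belong to $w_S(u)$ and $D[(s,i,j)\ne0]$ leaves a direct sum, which gives the upper bound on $\Delta_{G'}$.

Finally, on the messages $(u,0,0,0)$ the weight function of $G'$ is $Mw_S(u)+M\eta[u\ne0]$. With probability $\varepsilon^{M\eta}$ this subcode produces the output of $S$ at bias $\varepsilon^M$, and otherwise it produces a uniform vector. Its distance from uniform is $\varepsilon^{M\eta}\Delta_S(\varepsilon^M)$. $\square$

Taking a good code for $S$ shows that both ends of (3) are attained, up to constants, by a single weight distribution.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$, there are isospectral generator matrices $G,G'$ of binary $[n,k,d]$ codes, with $n=O(k2^k)$, satisfying*
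$$\begin{aligned}
\Delta_G(\varepsilon)&\le\varepsilon^{(1-e^{-ck})d}&&\text{for all }\varepsilon,\\
\Delta_{G'}(\varepsilon)&\ge1-e^{-ck}&&\text{whenever }\varepsilon^d\ge e^{-ck}.
\end{aligned}$$
*Consequently the supremum of $\tau(G')/\tau(G)$ over isospectral pairs of dimension $k$ lies between $ck/2$ and $k+1$.*

*Proof.* Let $K=\lfloor k/5\rfloor$ and $N=2K$. Since $h(0.1)<1/2$, a uniformly random $[N,K]$ code has $D\ge N/10$ with probability tending to $1$. Apply Lemma 2 to such a code, with $r=k-2K-\beta\ge2K$. Then $\eta\le N2^{-K}$ and $MD\ge(1-2^{-r})d$, which gives the bound on $\Delta_G$.

At bias $0.8$ the input of $S$ has weight at most $0.105N$, except with probability $e^{-cN}$. There are at most $2^{0.49N}$ such inputs and $2^{0.5N}$ possible outputs, so $\Delta_S(0.8)\ge1-e^{-ck}$. By Lemma 2 and monotonicity, $\Delta_{G'}(\varepsilon)\ge1-e^{-ck}$ whenever $\varepsilon^M\ge0.8$. As $d\ge MN/10$, this holds when $\varepsilon^d\ge e^{-ck}$ and $c$ is small.

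For large $k$ we obtain $\tau(G)\le2/d$ and $\tau(G')\ge ck/d$. The upper bound on the ratio is (3). $\square$

A sequence of Markov chains has *cutoff* at times $T_k$ if, for every fixed $\delta\in(0,1)$, its distance from equilibrium tends to $1$ at time $(1-\delta)T_k$ and to $0$ at time $(1+\delta)T_k$.

**Corollary 1.** *There are two sequences of rate-one continuous-time random walks on Cayley multigraphs of $\mathbb F_2^k$, with the same eigenvalues and multiplicities, such that the first has bounded mixing time and no cutoff, while the second has cutoff at a time of order $k$.*

*Proof.* Let $p_*<1/2$ satisfy $h(p_*)=1/2$. Apply Lemma 1 to $Y=X\in\mathbb F_2^N$ at $p=p_*+K^{-1/4}$, with $P=0$, a random subspace of dimension $K$, and $a=\sqrt K$. Together with Chebyshev's inequality, this shows that the code in Theorem 1 may be chosen with $\Delta_S(1-2p)\to0$ for every fixed $p>p_*$. Counting typical inputs gives $\Delta_S(1-2p)\to1$ for $p<p_*$.

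Consider the walk that adds a uniformly chosen column of $G$ at rate one. Its generator has eigenvalues $-2w_G(b)/n$, and its law at time $T$ is that of $GX$ with $\varepsilon=e^{-2T/n}$. The spectral gap is $g=2d/n\ge1/50$ for large $k$. Its distance from uniform lies between $\frac12e^{-gT}$ and $e^{-gT/2}$, which proves the first claim.

For $G'$, Lemma 2 gives $\Delta_{G'}(\varepsilon)-\Delta_S(\varepsilon^M)\to0$ when $\varepsilon^M\in(0,1)$ is fixed. This walk therefore has cutoff at time $\frac n{2M}\ln\frac1{1-2p_*}$, which is of order $k$. $\square$

## 4. Equal weight distributions at a fixed bias

We now fix $\varepsilon$. The plan is to take many copies of two short isospectral codes whose outputs have different Shannon entropies, and to hash both down to a length between the two total entropies. The difficulty is that hashing ordinarily destroys the equality of the weight distributions.

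The short codes are a classical pair [9]:
$$E=\begin{pmatrix}1&1&0&0&0&0\\1&0&1&0&0&0\\1&0&0&1&1&1\end{pmatrix},\qquad
E'=\begin{pmatrix}1&1&0&0&0&0\\0&0&1&1&0&0\\0&0&0&0&1&1\end{pmatrix}.$$
Their weight functions differ only by exchanging the values at the messages $001$ and $110$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ we have $\delta:=H(EX)-H(E'X)>0$.*

*Proof.* Put $a=\varepsilon^2$ and $v=1+a+a^2$, and write $s_i=(-1)^{y_i}$ for an output $y$. By (1), the mass functions of $E'X$ and $EX$ satisfy
$$8\mu'(y)=\prod_i(1+as_i),\qquad8\mu(y)=8\mu'(y)+(a-a^2)(s_1s_2-s_3).$$
They differ only at the four points with $s_3=-s_1s_2$. In units of $(1-a)/8$, the masses there are $v+a,\,v+a,\,v+a,\,v-3a$ for $\mu'$, and $v-a,\,v-a,\,v-a,\,v+3a$ for $\mu$. Hence
$$\delta=\tfrac{1-a}8\big(3g(a)-g(3a)\big),\qquad g(t)=(v+t)\log_2(v+t)-(v-t)\log_2(v-t).$$
The function $g$ vanishes at $0$ and is strictly concave on $[0,v)$. Since $3a<v$, it follows that $\delta>0$. $\square$

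To make the exchange compatible with hashing, we couple it to weight-preserving moves in an auxiliary code.

**Definition 1.** A *carrier* of width $m$ and error $\gamma$ consists of a generator matrix $F$ with message space $B\oplus Z$, a subspace $Q\subseteq Z$, and surjective linear maps $\ell:B\to\mathbb F_2^m$ and $\xi:Q\to\mathbb F_2^m$, such that:

1. whenever $y\in B$ and $x\in\mathbb F_2^m$ satisfy $\operatorname{supp}x\subseteq\operatorname{supp}\ell(y)$, there is $\zeta(y,x)\in Q$ with $\xi(\zeta(y,x))=x$ and $w_F(y,z+\zeta(y,x))=w_F(y,z)$ for all $z\in Z$;
2. $FX$ can be recovered from $FX|_{\ker\ell\oplus Z}$ with error probability at most $\gamma$;
3. $\Delta(FX|_Q)\le\gamma$.

**Lemma 4.** *Consider a sequence of carriers of lengths $n_0$, and put $n=n_0+6m$. Suppose that $m\to\infty$ and $\gamma n=o(m)$. For large $m$ there are isospectral matrices $G,G'$ of length $n$ and dimension $k=H(FX)+\Theta(m)$ with*
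$$\Delta_G(\varepsilon)\le\gamma+2e^{-cm^2/n},\qquad\Delta_{G'}(\varepsilon)\ge1-2e^{-cm^2/n}.$$

*Proof.* For $u\in(\mathbb F_2^3)^m$, let $\lambda(u)\in\mathbb F_2^m$ record the sum of the first and third bits of each block. For $x\in\mathbb F_2^m$, let $\bar x$ have $i$-th block $(x_i,x_i,x_i)$, so that $\lambda(\bar x)=0$. Define
$$W=\{(u,y,z)\in(\mathbb F_2^3)^m\oplus B\oplus Z:\ell(y)=\lambda(u)\},\qquad P=\{(\overline{\xi(\zeta)},0,\zeta):\zeta\in Q\}\subseteq W.$$
Let $A$ and $A'$ be the restrictions of $E^{\oplus m}\oplus F$ and $E'^{\oplus m}\oplus F$ to the messages in $W$.

*Weights.* Let $x(u)$ indicate the blocks of $u$ that equal $001$ or $110$. Its support lies in that of $\lambda(u)$, so we may define a map on $W$ by
$$\Pi(u,y,z)=\big(u+\overline{x(u)},\ y,\ z+\zeta(y,x(u))\big).$$
It exchanges $001$ with $110$ in each block. It leaves $x(u)$ and $y$ unchanged, so it is an involution. By property 1, $\Pi b-b\in P$ and $w_A(\Pi b)=w_{A'}(b)$ for all $b\in W$. Thus *every* subspace $V$ with $P\subseteq V\subseteq W$ is preserved by $\Pi$ and gives isospectral subcodes of $A$ and $A'$. Piecewise defined bijections are used in a similar way for lattices in [10].

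*Entropies.* The output $AX$ contains $FX|_{\ker\ell\oplus Z}$, so it determines $FX$ with probability at least $1-\gamma$. Since $\ell$ is surjective, $W$ and $B\oplus Z$ span the whole message space. Hence $AX$ and $FX$ together determine the output of $E^{\oplus m}\oplus F$. By Fano's inequality,
$$H(AX)\ge H(FX)+mH(EX)-1-\gamma n,$$
whereas $H(A'X)\le H(FX)+mH(E'X)$. Put
$$k=\left\lfloor H(FX)+mH(E'X)+\delta m/2\right\rfloor,\qquad a=\delta m/5.$$
For large $m$ we have $H(A'X)+2a\le k\le H(AX)-2a$, and in particular $k\le\dim W$. Property 3 and Fano's inequality, applied to a coupling with a uniform vector, give
$$\dim P=\dim Q\le H(FX)+1+\gamma n\le k.$$

*Concentration.* Let $\mu$ be the mass function of $AX$. Flipping one input bit changes the probability of every input by a factor of at most $(1-p)/p$. It therefore changes $-\log_2\mu(Ax)$ by at most $L=\log_2\frac{1-p}p$. By McDiarmid's bounded differences inequality [12], $-\log_2\mu(AX)$ deviates from its mean $H(AX)$ by $a$ or more in a given direction with probability at most
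$$\omega=\exp\big(-2a^2/(nL^2)\big).$$
The same holds for $A'$.

*Hashing.* By Lemma 1, some $k$-dimensional $V$ between $P$ and $W$ satisfies
$$\Delta(AX|_V)\le\Delta(AX|_P)+\omega+2^{-a/2}.$$
Here $\Delta(AX|_P)\le\gamma$, because $AX|_P$ is the sum of $FX|_Q$ and an independent vector. Let $G,G'$ be the restrictions of $A,A'$ to $V$.

With probability at least $1-\omega$, the vector $A'X$ is one of the at most $2^{k-a}$ points of mass at least $2^{a-k}$. Hence $\Delta_{G'}(\varepsilon)\ge1-\omega-2^{-a}$. Both bounds follow, since $m\le n$. $\square$

A carrier for any bias comes from the $(u\,|\,u+v)$ construction. It uses the same splitting of entropy as one step of polarisation [13].

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, there are isospectral $k\times n$ generator matrices $G,G'$ with $k=nh(p)+O(n^{2/3})$ and*
$$\Delta_G(\varepsilon)\le e^{-cn^{1/3}},\qquad\Delta_{G'}(\varepsilon)\ge1-e^{-cn^{1/3}}.$$

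*Proof.* We first build a carrier of width $1$. Let $B_0\subset B\subset Z=\mathbb F_2^\nu$ be uniformly random nested subspaces of dimensions $k_0=\lfloor\nu h(p)\rfloor$ and $k_0+1$. Let $F$ encode $(y,z)\in B\oplus Z$ as $(z,z+y)$. Take for $Q$ the copy of $B$ inside $Z$, and let both $\ell$ and $\xi$ be the functional with kernel $B_0$. Property 1 holds with $\zeta(y,0)=0$ and $\zeta(y,1)=y$, since adding $y$ to $z$ swaps the two halves of the codeword.

If the input has halves $X',X''$, the output consists of $X'+X''$ and $X''|_B$. Put $2\sigma=h\big((1-\varepsilon^2)/2\big)-h(p)$, which is positive. Per coordinate,
$$H(X'_1+X''_1)=h(p)+2\sigma,\qquad H(X''_1\mid X'_1+X''_1)=h(p)-2\sigma.$$
By Lemma 1 with $P=0$ and $a=\sigma\nu$, and by Hoeffding's inequality, the mean of $\Delta\big((X'+X'')|_Q\big)$ is at most $e^{-c\nu}$.

For property 2 we use the usual Slepian–Wolf argument. Given $X'+X''$, list the values of $X''$ whose conditional probability is at least $2^{-\nu(h(p)-\sigma)}$. The list has at most $2^{\nu(h(p)-\sigma)}$ members, and it contains $X''$ except with probability $e^{-c\nu}$. Each other member agrees with $X''$ on $B_0$ with probability at most $2^{-k_0}$. The entire input can therefore be recovered with mean error at most $e^{-c\nu}$. Some choice of $B_0,B$ makes both errors exponentially small.

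The direct sum of $m=\nu^2$ copies is a carrier of width $m$, length $n_0=2\nu^3$ and error at most $me^{-c\nu}$. Its output determines its input with high probability, so $H(FX)=n_0h(p)-O(1)$ by Fano's inequality. Lemma 4 applies, with $m$ of order $n^{2/3}$ and $m^2/n$ of order $n^{1/3}$. $\square$

Thus a conditioner that extracts asymptotically all the entropy of the source can share its weight distribution with one whose output is almost perfectly distinguishable from uniform.

## 5. Asymptotically good codes

To separate the two codes on an interval of biases, we need carriers of linear width. We use the following facts on algebraic geometry codes [14, Chapters 2 and 7]. If $q$ is a square, there are curves over $\mathbb F_q$ of genus $g$ with $\nu+1\to\infty$ rational points and $\nu/g\to\sqrt q-1$. Each gives nested codes $C_j\subseteq\mathbb F_q^\nu$, for $2g\le j<\nu$, of dimension $j+1-g$, minimum distance at least $\nu-j$, and dual distance greater than $j-2g$.

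We fix $q=2^{20}$ and define $\varepsilon_0$ by $\varepsilon_0^{q^2/2}=2/3$. These constants are not optimised.

**Theorem 3.** *For every $\varepsilon\in[\varepsilon_0,1)$ there are $\varepsilon'<\varepsilon$ and $c>0$ such that, for infinitely many $n$, there are isospectral generator matrices $G,G'$ of binary $[n,k,d]$ codes with $k,d\ge cn$ and*
$$\Delta_G\le e^{-cn},\qquad\Delta_{G'}\ge1-e^{-cn}\qquad\text{throughout }[\varepsilon',\varepsilon].$$

*Proof.* *The inner code.* Let $r\ge1$ be least such that $\sigma:=\varepsilon^{rq^2/2}\le0.6$; then $\sigma\ge0.4$. Encode $(y,z)\in\mathbb F_q^2$ by the bits $\operatorname{Tr}(\alpha y+\beta z)$, for $\alpha\in\mathbb F_q$ and $\beta\in\mathbb F_q^*$, each repeated $r$ times. If $y\ne0$, the weight is $rq(q-1)/2$ regardless of $z$. If $y=0\ne z$, it is $rq^2/2$.

The trace form identifies the output with a pair $(R,T)\in\mathbb F_q^2$ dual to $(y,z)$. By (1), $T$ is nonzero with probability $\theta=(1-1/q)(1-\sigma)\in[0.39,0.6]$, and its nonzero values are equally likely. Hence
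$$H(T)=h(\theta)+\theta\log_2(q-1)\ge20\theta+0.9.\tag{5}$$
With $\rho=\varepsilon^{rq(q-1)/2}\ge\sigma$, Fourier inversion gives
$$\mathbb P(R\ne0,\ T=0)=\frac{q-1}{q^2}\big(1+(q-1)\sigma-q\rho\big)\le\frac1q.\tag{6}$$

*The carrier.* Put $t=\lceil\theta\nu\rceil$ and $m=\lceil\nu/512\rceil$, so that $m\ge g$ for large $\nu$. Let
$$Z=\mathbb F_q^\nu,\qquad B_0=C_{t+5m},\qquad B=C_{t+6m}.$$
Obtain $Q_0\subset Q$ from $C_{t+8m}\subset C_{t+9m}$ by multiplying the coordinates by independent uniform elements of $\mathbb F_q^*$. Choose $\mathbb F_2$-linear surjections $\ell:B\to\mathbb F_2^m$ and $\xi:Q\to\mathbb F_2^m$ that vanish on $B_0$ and $Q_0$ respectively. Let $F$ apply the inner code to every coordinate of $(y,z)\in B\oplus Z$. From now on $R$ and $T$ denote the vectors of inner outputs.

For property 1, the case $y=0$ is trivial. A nonzero $y\in B$ has at most $t+6m$ zeros. The dual distance of $Q_0$ exceeds this number, so $Q_0$ takes all possible values on those coordinates. Every $x$ therefore has a preimage under $\xi$ that vanishes wherever $y$ does. Adding this preimage to $z$ changes no inner weight.

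For property 2, the restriction of the output to $B_0\oplus Z$ determines $T$, and determines $R$ modulo $B_0^\perp$. By (6) and Hoeffding's inequality, except with probability $e^{-c\nu}$, the vector $T$ has at most $t+m$ nonzero entries and $R$ has at most $m$ nonzero entries outside $\operatorname{supp}T$. Two candidates for $R$ with this property differ in at most $t+3m$ places. This is less than the minimum distance of $B_0^\perp$, so $R$ is determined.

For property 3, the Singleton bound shows that at most $q^{l-\nu+t+9m+1}$ words of $C_{t+9m}$ have a given support of size $l\ge1$. After scaling, each is uniform over the $(q-1)^l$ vectors with that support. So for every nonzero $b\in Z$ and large $\nu$,
$$\mathbb P(b\in Q)\le q^{t+9m+1-\nu}\Big(\frac q{q-1}\Big)^\nu\le\frac{2^{(20\theta+0.4)\nu}}{|Z|}.$$
Apply Lemma 1 with $P=0$ and $a=0.1\nu$. By (5) and Hoeffding's inequality, some scaling gives $\Delta(T|_Q)\le e^{-c\nu}$.

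*Conclusion.* The carrier has length $rq(q-1)\nu$, linear width and exponentially small error. Lemma 4 gives $k\ge cn$ and both estimates at bias $\varepsilon$. The bound $d\ge cn$ then follows from (2), and the estimate for $G$ persists at smaller biases by monotonicity.

For $G'$, there is a set $\Omega$ of uniform measure at most $e^{-cn}$ with $\mathbb P(G'X\notin\Omega)\le e^{-cn}$. Choose $p'\in(p,1/2)$ with $p'/p\le e^{c/2}$. Raising $p$ to $p'$ multiplies the probability of any event by at most $e^{cn/2}$. Hence $\Delta_{G'}(\varepsilon')\ge1-2e^{-cn/2}$ for $\varepsilon'=1-2p'$, and monotonicity completes the proof. $\square$

## 6. Non-binary codes

Over $\mathbb F_q$ the finer bounds of [1] use the complete weight enumerator, which counts codewords by the number of occurrences of each symbol. Fix a nontrivial additive character $\psi$. For an i.i.d. source put $\lambda(\alpha)=\mathbb E\,\psi(\alpha X_1)$, and in this section let
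$$\varepsilon=\prod_{\alpha\ne0}|\lambda(\alpha)|^2.$$

**Theorem 4.** *For every prime power $q$ there is $c>0$ with the following property. For all large $k$ there are a number $d_0>0$ and generator matrices $G,G'$ of $k$-dimensional codes over $\mathbb F_q$, with the same complete weight enumerator, such that every i.i.d. source satisfies*
$$\Delta(GX)\le\varepsilon^{d_0},\qquad\text{and}\qquad\Delta(G'X)\ge1-e^{-ck}\ \text{ if }\ \varepsilon^{d_0}\ge e^{-ck}.$$

*Proof.* Call a function *admissible* if it has the form $f(b)=\sum_{x\ne0}m(x)[b\cdot x\ne0]$ with rational $m(x)\ge0$. Let $M$ clear the denominators, and for each $x$ take $2Mm(x)$ copies of each nonzero multiple of $x$ as columns. The codeword of $b$ then contains every nonzero symbol exactly $2Mf(b)$ times. The multiset of values of $f$ thus determines the length and the complete weight enumerator. Since $\prod_{\alpha\ne0}\lambda(\alpha)$ is real, the output has Fourier coefficients $\varepsilon^{Mf(b)}$.

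If $f$ is rational, invariant under nonzero scalars, and zero at $0$, then Fourier inversion gives such an expansion with $m(x)=-\frac q{q-1}\mathbb E_b\,f(b)\psi(-b\cdot x)$. Hence $[b\ne0]$ is admissible, and so is $|\Lambda|[b\ne0]+[b\in\Lambda]$ for every scalar-invariant set $\Lambda\not\ni0$.

Take $K,N,\beta$ as in Theorem 1 and $r=k-2K-\beta-1$. By the Gilbert–Varshamov bound there is a matrix $S$ generating an $[N,K,D]$ code over $\mathbb F_q$ with $D\ge N/10$. Write messages as $(u,s,i,z,j)$, with blocks of lengths $K,K,\beta,1,r$. Fix a bijection $\phi:\mathbb F_q\to\{0,\dots,q-1\}$, and replace the two binary integers of Lemma 2 by the admissible functions
$$I=\sum_{l=0}^{\beta-1}2^l[i_l\ne0],\qquad J=J_0\,[z\ne0]+\sum_{l=1}^rq^{-l}\sum_{\alpha\in\mathbb F_q}\phi(\alpha)\,[j_l\ne\alpha z].$$
For fixed $z\ne0$ the inner sum equals $\binom q2-\phi(j_l/z)$. We can therefore choose a rational $J_0>0$ such that, as $j$ varies, $J$ takes each value $q+q^{-r}t$ with $0\le t<q^r$ exactly once.

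Put $L=D-q$. Let $\Lambda$ consist of the tuples $(0,s,i,z)$ such that $s\ne0$, $z$ is the first nonzero entry of $s$, $i\in\{0,z\}^\beta$, and $0\le I-w_S(s)+D<L$. This set is scalar-invariant. With $\eta=q^{-r}|\Lambda|\le Nq^{-K}$, define
$$\begin{aligned}
w_0&=w_S(u)+I+J+\eta\,[(u,s,i,z)\ne0],\\
w&=w_0+L\,[(u,s,i,z,j)\ne0],\\
w'&=w_0+L\,[(s,i,z,j)\ne0]+q^{-r}[(u,s,i,z)\in\Lambda].
\end{aligned}$$
Both $w$ and $w'$ are admissible. For $v\ne0$, consider $(v,0,0,0,0)$ together with the messages $(0,v,i,z,j)$ for which $(0,v,i,z)\in\Lambda$. On this set each function takes the values $w_S(v)+\eta+q^{-r}t$, $0\le t\le q^rL$, once each. Elsewhere the functions agree. A common $M$ thus gives matrices $G,G'$ with the same complete weight enumerator.

As in Lemma 2, $\Delta(GX)\le\varepsilon^{d_0}$ with $d_0=ML$, and $\Delta(G'X)\ge\varepsilon^{M\eta}\Delta(S\tilde X)$. Here the symbols of $\tilde X$ are independently set to $0$ with probability $\varepsilon^M$ and are uniform otherwise. For small $c$, the condition $\varepsilon^{d_0}\ge e^{-ck}$ implies $\varepsilon^M\ge0.95$. Then $\tilde X$ has weight at most $N/10$ except with probability $e^{-cN}$. There are at most $q^{0.47N}$ such vectors and $q^{0.5N}$ possible outputs, which proves the second bound. $\square$

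## 7. Conclusions

The weight distribution fixes the min-entropy and collision entropy of a conditioned binary i.i.d. source. Yet at every bias in $(0,1)$ there are weight distributions compatible both with a total variation distance near $0$ and with one near $1$. Any upper bound that uses the weight distribution alone must therefore be nearly trivial for some conditioners of asymptotically optimal rate and vanishing error. When the length is unrestricted, the worst-case uncertainty in the noise threshold is a factor of order $k$, the same order as with the minimum distance alone.

We have not determined whether the separation on a fixed interval of biases, proved in Theorem 3 for $\varepsilon\ge\varepsilon_0$, also occurs for small $\varepsilon$.
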